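\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Cost of Non-Uniform Density for Local Boundary Detection in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neighbors are needed to tell a boundary point from an interior point when the intrinsic dimension $n$ is large and the density is not uniform. The neighbors are modeled as independent samples from a ball or a half ball, with an unknown density whose values differ by a factor of at most $L$. For fixed $L$ and $n\to\infty$, the optimal number of neighbors has order $n^{1-1/(T+1)}$ for an integer $T=T(L)$. Our main result is that $\log T(L)$ has order $\sqrt{\log L\,\log\log L}$ as $L\to\infty$. The lower bound comes from densities that vary in many directions at different scales: with a fixed number $r$ of directions, $T$ is only $(\log L)^{r+o(1)}$. We also show that order $\sqrt n$ neighbors suffice exactly when $L<L_1\approx3.69$, and that the order jumps to $n^{2/3}$ at $L_1$.
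\end{abstract}

\section{Introduction}

A small neighborhood on an $n$-dimensional manifold resembles a ball around an interior point and a half ball around a boundary point. Local boundary detectors try to see this difference in the $k$ nearest neighbors of a query point. \citet{hickok} recently proposed two such detectors for high-dimensional, noisy data with non-uniform density. Their hyperplane (HP) score is the fraction of neighbors that have a non-negative inner product with the mean displacement. They prove that it concentrates near $1/2$ for uniform samples from a ball and near $1$ for uniform samples from a half ball. These bounds separate the two cases once $k$ is a large multiple of $n^3$. Their evidence for non-uniform densities is experimental.

In high dimension, nearest neighbors are far apart unless the data set is enormous, so the density need not be nearly constant on a neighborhood. An interior neighborhood that is denser on one side can then imitate a half ball. We keep the ball and half-ball model and ask for the best guarantee that any detector can have when the density varies by a factor of $L$ within the neighborhood.

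\subsection{Contributions}

For each fixed $L$, we prove upper and lower bounds on the number of neighbors that match up to a factor depending only on $L$. The optimal order is always one of $n^{1/2},n^{2/3},n^{3/4},\dots$. It is therefore sublinear, even though any $n$ linearly independent neighbors lie strictly on one side of some hyperplane through the query point.

Our main contribution is to find how quickly the exponent approaches $1$. For large $L$ it equals
\[
1-\exp\Big(-\Theta\big(\sqrt{\log L\,\log\log L}\big)\Big).
\]
We construct a boundary law and an interior law that reveal their directions of variation one at a time, and we prove by a volume argument that no example does essentially better.

We also locate the first jump of the exponent exactly, and we give an example with $L=9$ on which HP ranks an interior point above a boundary point for all large $k$, with high probability. The optimal order is unchanged in any ambient dimension if the neighbors, but not the query point, carry Gaussian noise of known variance whose typical length is at most a constant times the neighborhood radius.

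\subsection{Related Work}

In fixed dimension, \citet{aaron} detect boundaries from the displacement of local barycenters, assuming a Lipschitz density. \citet{aamari} obtain minimax rates for boundary estimation assuming, as we do, only upper and lower bounds on the density. Their constants depend on the intrinsic dimension.

For uniform density, our problem is close to testing uniformity on a sphere, where the $\sqrt n$ scale of the Rayleigh test is well understood \citep{cutting}. Tests based on the length of the mean are also used for truncated data by \citet{de} and \citet{wang}. At the other extreme, testing whether an unrestricted distribution is supported on a half space takes $\Omega(n)$ samples \citep[Appendix A]{chen}. We are not aware of published results that determine the sample size for a bounded density ratio.

Several of our tools come from elsewhere. \citet{kong} use path-shaped U-statistics to estimate the noise level of a linear regression from a sublinear number of samples, and they prove lower bounds for that problem. Our test uses their statistics with trees in place of paths. Polynomials indexed by graphs and trees are standard in rotation-invariant inference \citep{kunisky,montanari}, and our indistinguishability proof uses the cavity method \citep{talagrand}. Matching moments along a hidden direction follows \citet{dks}, and revealing coordinates one at a time is in the spirit of lower bounds for first-order optimization \citep{nemirovsky}.

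\section{Tree Method for Boundary Detection}

We place the query point at the origin. An \emph{interior law of contrast $L$} has a measurable density on the unit ball of $\R^n$ with values in $[a,La]$ for some $a>0$. A \emph{boundary law of contrast $L$} has such a density on a half ball $\{w\cdot z\ge0\}$ and vanishes elsewhere. The unit normal $w$ is unknown. A law \emph{varies in $r$ directions} if there is an $r$-dimensional subspace, containing $w$ in the boundary case, such that every orthogonal map fixing this subspace pointwise preserves the law. We write $r=\infty$ for no restriction.

Let $k_r(n,L)$ be the least $k$ for which some test, given $k$ independent samples, answers ``interior'' or ``boundary'' correctly with probability at least $3/4$ under every such law. This covers every detector that sees only the $k$ neighbors. It does not cover detectors that also read the neighbors of the neighbors, such as the directional uniformity score of \citet{hickok}.

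For a law $\nu$ and a tree $H$, define the \emph{tree moment}
\[
\tau_H(\nu):=\E\prod_{ij\in H}\xi_i\cdot\xi_j,
\]
where the product is over edges and the $\xi_i\sim\nu$ are independent. A single edge gives the squared length of the mean. If $F$ is a rooted tree with $|F|$ vertices and its root has branches $F_1,\dots,F_b$, define recursively
\begin{equation}\label{eq:v}
q_F(x):=\prod_{l=1}^b x\cdot v_{F_l},\qquad v_F:=\E_\nu[\xi\,q_F(\xi)].
\end{equation}
Then $\tau_F=\E_\nu q_F$, and $v_F\cdot v_{F'}$ is the moment of the tree with $|F|+|F'|-1$ edges obtained by joining the two roots.

Low-dimensional projections of a ball of radius $\sqrt n$ are nearly Gaussian. We therefore define \emph{Gaussian} interior and boundary laws of contrast $L$ on $\R^r$ as above, taking densities with respect to the standard Gaussian measure $\gamma_r$ on the whole space or on a half space $\{w\cdot x\ge0\}$. Let $T_r(L)$ be the least $T\ge1$ such that no Gaussian interior law and Gaussian boundary law of contrast $L$ on $\R^r$ agree on all trees with at most $T$ edges. Appending independent Gaussian coordinates preserves tree moments, so $T_r(L)$ is non-decreasing in both $r$ and $L$. Put $T(L)=T_\infty(L):=\sup_rT_r(L)$.

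\subsection{The algorithm}

The input is a set of neighbors $z_1,\dots,z_k$, together with $L$ and $r$. Let $T=T_r(L)$.
\begin{enumerate}
\item {\bf Rescaling:} Put $y_i=\sqrt n\,z_i$.
\item {\bf Tree scores:} For each tree $H$ with at most $T$ edges, let $\hat\tau_H$ be the average of $\prod_{ij\in H}y_{\pi(i)}\cdot y_{\pi(j)}$ over injective maps $\pi$ from its vertices to $\{1,\dots,k\}$.
\item {\bf Decision:} The moment vectors $(\tau_H)_H$ of Gaussian interior laws and of Gaussian boundary laws form two disjoint sets. Here the laws have contrast $L$ and live on $\R^r$, or in any dimension if $r=\infty$. Report the set that is closer to $(\hat\tau_H)_H$.
\end{enumerate}
The two sets do not depend on $n$. The role of this algorithm is to show that our lower bounds are tight, and we do not claim that it is practical for large $L$.

\subsection{Bounds on the Neighborhood Size}

The first theorem gives the size of the trees that are needed. The second converts tree size into a number of neighbors, for arbitrary tests. Proofs are in Appendix~\ref{sec:proofs}.

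\begin{theorem}\label{thm:growth}
There are absolute constants $c,C>0$ such that for all sufficiently large $L$,
\[
\exp\big(c\sqrt{\log L\,\log\log L}\big)\le T(L)\le\exp\big(C\sqrt{\log L\,\log\log L}\big).
\]
Moreover, for $1\le r\le c\sqrt{\log L/\log\log L}$,
\[
\Big(\frac{c\log L}{r\log\log L}\Big)^r\le T_r(L)\le(C\log L)^r.
\]
In particular, $T(L)$ is finite for every $L\ge1$.
\end{theorem}

\begin{theorem}\label{thm:size}
Fix $L\ge1$ and $r\in\{1,2,\dots,\infty\}$, and let $T=T_r(L)$. There are $c,C>0$, depending only on $L$ and $r$, such that for all sufficiently large $n$,
\[
c\,n^{T/(T+1)}\le k_r(n,L)\le C\,n^{T/(T+1)}.
\]
\end{theorem}

\section{Boundary Detection on Hard Examples}

\paragraph{Moderate contrast.}
Let $g$ be standard normal. For $t>0$, define
\[
\lambda_0(t):=\frac{\E(t-g)_+}{\E(g-t)_+},\qquad\lambda_1(t):=\frac{\E(|g|-t)_+}{\E(t-|g|)_+}.
\]
The first function increases strictly from $1$ to $\infty$, and the second decreases strictly from $\infty$ to $0$. They meet at one point $t_*\approx.517$, where their value is $L_1\approx3.69$.

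\begin{theorem}\label{thm:first}
We have $T(L)=1$ if and only if $L<L_1$. There is $L_2>L_1$ such that $T(L)=2$ for $L_1\le L<L_2$.
\end{theorem}

Thus a test based on the length of the mean has optimal order below $L_1$, while at $L_1$ every test needs order $n^{2/3}$ neighbors.

\paragraph{Failure of the hyperplane score.}
For a law with mean $\mu\ne0$, the HP score tends to $\p[\mu\cdot z\ge0]$ as $k\to\infty$. If the ball has weight $9$ on one half and weight $1$ on the other, the limit is $.9$. Now let $n\ge2$ and weight the half ball $\{z_2\ge0\}$ by the polar angle of its first two coordinates, with weight $9$ on $[0^\circ,60^\circ]\cup[160^\circ,180^\circ]$ and weight $1$ in between. The mean is proportional to
\[
\big(8\sin60^\circ-8\sin20^\circ,\ 18-8\cos60^\circ-8\cos20^\circ,\ 0,\dots,0\big),
\]
whose angle is about $57^\circ$. The wedge $[160^\circ,180^\circ]$ lies on the negative side and has mass $180/820$. So this boundary point has a limiting score below $.79$.

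\paragraph{High contrast.}
The example behind Theorem~\ref{thm:growth} is built from linear forms $S_1=x_1$ and $S_{j+1}=S_j/s^2+x_{j+1}$, where $s$ is a large integer. Under the interior law, each $S_j$ is so rarely negative that polynomials of limited degree cannot isolate this event. This lets us make $S_{j+1}$ nearly always positive while keeping $x_{j+1}$ uncorrelated with those polynomials. The direction $x_{j+1}$ then appears in $v_F$ only when $|F|\ge s^j$. Deleting the region $S_r<0$ and slightly reweighting the rest gives the boundary law. The two laws agree on trees with up to $s^r$ vertices, at contrast $\exp(O(rs\log s))$, for any $r\le s$.

\paragraph{High ambient dimension and noise.}
Suppose the ball lies in an unknown $n$-dimensional linear subspace of $\R^D$, and each neighbor is perturbed by independent $N(0,\sigma^2I_D)$ noise. The query point remains at the origin.

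\begin{theorem}\label{thm:noise}
If $\sigma$ is known and $\sigma^2D\le B$, then Theorem~\ref{thm:size} holds in this model for every $D\ge n$, with constants that may also depend on $B$.
\end{theorem}

\section{Conclusions}

In the ball and half-ball model, the guarantee of \citet{hickok} can be improved from order $n^3$ neighbors to a sublinear number by changing the score, for densities of any fixed contrast. We characterized the best exponent and determined how it approaches $1$. We did not determine the constant in the exponent of Theorem~\ref{thm:growth}, or whether $T(L)$ takes every positive integer value. Our results do not address curvature or a contrast that grows with $n$.

\appendix
\section{Mathematical proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $P_V$ for orthogonal projection onto $V$. Constants may change from line to line. We use Gaussian hypercontractivity \citep[Chapter 5]{janson}: a polynomial $q$ of degree $d$ in Gaussian variables satisfies $\|q\|_p\le(p-1)^{d/2}\|q\|_2$ for $p\ge2$. Taking $p=4$ and applying H\"older's inequality gives $\|q\|_2\le3^d\|q\|_1$.

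\subsection{Proof of Theorem~\ref{thm:growth}: the example}

\begin{proof}[Proof of the lower bounds]
Let $\ell=\log L$ and $s=\lfloor c'\ell/(r\log\ell)\rfloor$ for a small constant $c'$. If $r\le c\sqrt{\ell/\log\ell}$ with $c$ small enough, then $s\ge r$, and $s\to\infty$ with $L$. The laws in Lemma~\ref{lem:example} have contrast at most $L$, so $T_r(L)\ge s^r$. Taking $r=\lfloor c\sqrt{\ell/\log\ell}\rfloor$ gives the bound on $T(L)$.
\end{proof}

Below, $s$ is a sufficiently large integer. Put
\[
K=s^2,\qquad\delta=(4K)^{-s-2},\qquad\eta_j=(4K)^{-j},\qquad I_j=[\eta_j,K].
\]
Let $S_1=x_1$ and $S_{j+1}=S_j/K+x_{j+1}$. Let $\cP_j$ be the space of polynomials in $x_1,\dots,x_j$ whose degree in each $x_i$ is at most $s^{j+1-i}$.

For $|b|\le2$, define a law on $\R$ by
\[
\pi_b:=\delta^3\gamma_1+\delta\,\mathrm{Unif}[2,3]+(1-\delta-\delta^3)\,\mathrm{Unif}[b'-\delta,b'+\delta],
\]
where $b'$ is chosen to make the mean equal to $b$. Then $|b'-b|\le5\delta$, and $d\pi_b/d\gamma_1$ takes values in $[\delta^3,\delta^{-2}]$.

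\begin{lemma}\label{lem:kernel}
If $q$ has degree at most $s$, then $\delta^3\E_{\gamma_1}|q|\le\frac\delta4\E_{\pi_b}|q|$.
\end{lemma}
\begin{proof}
Expand $q$ in Legendre polynomials of $y=2x-5$. The $i$th coefficient has absolute value at most $(2i+1)\int_2^3|q|$, and the $i$th polynomial has absolute value at most $(2|y|+1)^i$. Therefore
\[
\E_{\gamma_1}|q|\le(s+1)^2(C\sqrt s)^s\int_2^3|q|\le s^s\delta^{-1}\E_{\pi_b}|q|.
\]
The lemma follows because $\delta s^s\le1/4$.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose that a law on $\R^j$ with finite moments satisfies
\begin{equation}\label{eq:rare}
\E\big[\one_{S_j\notin I_j}|q|\big]\le\tfrac\delta2\,\E|q|\qquad\text{for all }q\in\cP_j.
\end{equation}
For every bounded $h$ supported on $\{S_j\notin I_j\}$, there is a function $h^*$ supported on $\{S_j\in I_j\}$ such that $\|h^*\|_\infty\le\delta\|h\|_\infty$ and $\E[(h+h^*)q]=0$ for all $q\in\cP_j$.
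\end{lemma}
\begin{proof}
By (\ref{eq:rare}), $|\E[hq]|\le\delta\|h\|_\infty\E[\one_{S_j\in I_j}|q|]$. Thus $q\one_{S_j\in I_j}\mapsto-\E[hq]$ is a well-defined functional of norm at most $\delta\|h\|_\infty$ on a subspace of $L^1(\{S_j\in I_j\})$. By the Hahn--Banach theorem, it is represented by a function with this $L^\infty$ bound.
\end{proof}

\begin{lemma}\label{lem:chain}
There is a law of $(x_1,\dots,x_s)$ with the following properties. For each $j\le s$, the marginal $\mu_j$ of $(x_1,\dots,x_j)$ satisfies (\ref{eq:rare}) and $\delta^{3j}\le d\mu_j/d\gamma_j\le\delta^{-2j}$. For each $j<s$,
\begin{equation}\label{eq:hidden}
\E[x_{j+1}q]=0\qquad\text{for all }q\in\cP_j.
\end{equation}
\end{lemma}
\begin{proof}
Take $\mu_1=\pi_2$. Only its Gaussian component can fall outside $I_1$, so (\ref{eq:rare}) follows from Lemma~\ref{lem:kernel}.

Given $\mu_j$, apply Lemma~\ref{lem:repair} to $h=(1-S_j)\one_{-K\le S_j<\eta_j}$. We have $|h|\le2K$ and $|h^*|\le2K\delta$, with disjoint supports, so $b:=(h+h^*)/K$ satisfies $|b|\le2$. Conditionally on $x_1,\dots,x_j$, draw $x_{j+1}$ from $\pi_b$. This gives (\ref{eq:hidden}) and the density bounds. To prove (\ref{eq:rare}) for $q\in\cP_{j+1}$, we split according to the size of $S_j$.

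First, suppose that $|S_j|\le K$. The second component of $\pi_b$ gives $S_{j+1}\in[1,4]$. The third puts $S_{j+1}$ within $6\delta$ of
\[
(S_j+h+h^*)/K\in[4\eta_{j+1}-2\delta,\ 1+2\delta].
\]
In both cases $S_{j+1}\in I_{j+1}$, because $\delta\le\eta_{j+1}/16$. Since $q$ has degree at most $s$ in $x_{j+1}$, Lemma~\ref{lem:kernel}, applied conditionally, shows that this region contributes at most $\frac\delta4\E|q|$.

Next, suppose that $|S_j|>K$. Since $S_j=\sum_{l=1}^jK^{1-l}x_{j+1-l}$, there is an $l$ with $|x_{j+1-l}|>(K/2)^l$. The degree of $q$ in this variable is at most $s^{l+1}$. Fix the other variables and use the Cauchy--Schwarz inequality, the Gaussian tail bound, and $\|q\|_2\le3^d\|q\|_1$. This gives
\[
\E_{\gamma_{j+1}}\big[\one_{|S_j|>K}|q|\big]\le\sum_{l\ge1}\sqrt2\;3^{s^{l+1}}e^{-(s^4/4)^l/4}\,\E_{\gamma_{j+1}}|q|\le e^{-s^4/20}\,\E_{\gamma_{j+1}}|q|.
\]
Replacing $\gamma_{j+1}$ by $\mu_{j+1}$ on both sides costs a factor of at most $\delta^{-5s}=e^{O(s^2\log s)}$. So this region also contributes at most $\frac\delta4\E|q|$.
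\end{proof}

\begin{lemma}\label{lem:example}
For $1\le r\le s$, there are a Gaussian interior law and a Gaussian boundary law on $\R^r$, of contrast $\exp(Crs\log s)$, that agree on all trees with at most $s^r$ vertices.
\end{lemma}
\begin{proof}
The interior law is $\mu_r$. Apply Lemma~\ref{lem:repair} to $h=-\one_{S_r<0}$ and set $\nu=(1+h+h^*)\mu_r$. Then $\nu$ and $\mu_r$ give the same integral to every element of $\cP_r$, including the constant $1$. Hence $\nu$ is a boundary law on $\{S_r\ge0\}$. Both contrasts are at most $2\delta^{-5r}\le\exp(Crs\log s)$.

We claim that the $i$th coordinate of $v_F(\mu_r)$ vanishes when $|F|<s^{i-1}$. If this holds for the branches of $F$, then by (\ref{eq:v}),
\begin{equation}\label{eq:degree}
\deg_{x_i}q_F\le(|F|-1)/s^{i-1}\qquad\text{for every }i.
\end{equation}
For $1\le j<r$ and $|F|<s^j$, this gives $q_F\in\cP_j$. Coordinate $j+1$ of $v_F$ then vanishes by (\ref{eq:hidden}), and the claim follows by induction.

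If $|F|\le s^r$, then (\ref{eq:degree}) shows that $q_F$ and every $x_iq_F$ belong to $\cP_r$. A second induction on $|F|$ gives $v_F(\nu)=v_F(\mu_r)$ and $\tau_F(\nu)=\tau_F(\mu_r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}: optimality of the example}

Let $\ell=\log L$ be large. Suppose that a Gaussian boundary law $\nu$ with normal $w$ and a Gaussian interior law $\nu'$, both of contrast $L$ on $\R^r$, agree on all trees with at most $m$ edges. We must bound $m$. Define
\[
V_d:=\mathrm{span}\{v_F(\nu):|F|\le d\},\quad\rho_d:=|P_{V_d}w|,\quad\beta:=\E_\nu[w\cdot\xi],\quad\Sigma:=\E_\nu[\xi\xi^\top].
\]
By (\ref{eq:v}), $\Sigma V_d\subseteq V_{d+1}$. We will show that a large $m$ forces $\Sigma$ to have more small eigenvalues than the contrast allows.

\begin{proof}[Proof of the upper bounds]
By Lemma~\ref{lem:basic}, $\rho_1>0$. By Lemma~\ref{lem:growth}, multiplying $d$ by $\lceil C\ell\rceil$ at least doubles $\rho_d$, as long as the result is at most $m/2$. Each such step increases $\dim V_d$, so there are fewer than $r$ steps. Therefore $m<2\lceil C\ell\rceil^r$, which proves the bound on $T_r(L)$.

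For the bound that is independent of $r$, let $\theta=e^{-\sqrt{\ell\log\ell}}$, and let $\cE$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at most $\theta$. Lemma~\ref{lem:basic} gives $\dim\cE\le C\sqrt{\ell/\log\ell}$. With $\Lambda$ as in that lemma, put $q=\lceil3\Lambda/\theta\rceil$ and $R=(I-\Sigma/\Lambda)^q$. Then $RV_d\subseteq V_{d+q}$, and
\begin{equation}\label{eq:filter}
|w-Rw|\le q|\Sigma w|/\Lambda\le q\beta,\qquad|Ru|\le|P_\cE u|+e^{-3}\quad\text{for unit vectors }u.
\end{equation}
Call $d$ \emph{flat} if $\rho_{d+q}\le2\rho_d$. Since $L^{-2}\le\rho_d\le1$, every interval $[d,d+3q\ell]$ contains a flat index. Let $u_d=P_{V_d}w/\rho_d$. If $d$ is flat and $\rho_d\ge2q\beta$, then (\ref{eq:filter}) gives
\[
\rho_d/2\le w\cdot Ru_d\le\rho_{d+q}|Ru_d|\le2\rho_d|Ru_d|,
\]
and so $|P_\cE u_d|\ge1/4-e^{-3}\ge1/5$.

Let $N=75\dim\cE+1$, and suppose that $m\ge q^2(C'\ell)^{N+2}$ for a large constant $C'$. Lemma~\ref{lem:growth} with $d=1$ and $A=2q\sqrt\Lambda$ gives an index $d_0$ with $3q\ell\le d_0\le Cq^2\ell^2$ and $\rho_{d_0}\ge2q\beta$. We now alternate between moving to the next flat index and applying Lemma~\ref{lem:growth} with $A=2$. Each round multiplies the index by at most $C\ell$. We obtain flat indices $d_0\le d_1<\dots<d_N\le m/2$ with $\rho_{d_{i+1}}\ge2\rho_{d_i}$.

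For $i\le j$, we have $u_{d_i}\cdot u_{d_j}=\rho_{d_i}/\rho_{d_j}\le2^{i-j}$. The Gram matrix of these vectors therefore has operator norm at most $3$, and
\[
N/25\le\sum_{i=1}^N|P_\cE u_{d_i}|^2\le3\dim\cE.
\]
This contradicts the choice of $N$. Hence $\log m\le2\log q+(N+2)\log(C'\ell)\le C\sqrt{\ell\log\ell}$.
\end{proof}

\begin{lemma}\label{lem:basic}
There is $\Lambda=C\ell$ such that $\|\Sigma\|\le\Lambda$, $|\Sigma w|\le\Lambda\beta$, and $\rho_1\ge\beta/\sqrt\Lambda\ge L^{-2}$. For $\theta\le1/100$, at most $C\ell/\log(1/\theta)$ eigenvalues of $\Sigma$ are at most $\theta$.
\end{lemma}
\begin{proof}
Let $u$ be a unit vector and $x=u\cdot\xi$. For any law with Gaussian density at most $2L$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E x^2\le4\log\E e^{x^2/4}\le4\log(2\sqrt2L).
\end{equation}
This applies to $\nu$ and bounds $\|\Sigma\|$ and $|\E_\nu\xi|^2$. Next, $\nu(w\cdot\xi\le t)\le Lt$, so $\beta\ge1/(4L)$. The bounds on $\rho_1=\beta/|\E_\nu\xi|$ follow. Splitting at $|x|=t$ gives
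\[
|u\cdot\Sigma w|\le\E_\nu[|x|\,(w\cdot\xi)]\le t\beta+CLe^{-t^2/4},
\]
which is at most $\Lambda\beta$ for $t=C\sqrt\ell$.

Finally, suppose that $j\ge1$ eigenvalues are at most $\theta$. By Markov's inequality, the projection of $\xi$ onto their eigenvectors has squared length at most $2j\theta$ with probability at least $1/2$. Under $\gamma_r$, this event has probability at most $(2e\theta)^{j/2}$ by the Chernoff bound. Thus $1/2\le2L(2e\theta)^{j/2}$, which bounds $j$.
\end{proof}

\begin{lemma}\label{lem:growth}
There is an absolute constant $C$ such that, for $A\ge1$, if $d'=d\lceil CA^2\ell\rceil\le m/2$, then $\rho_{d'}\ge A\rho_d$.
\end{lemma}
\begin{proof}
The vectors $v_F$ with $|F|\le d'$ have the same inner products for the two laws. So $v_F(\nu)\mapsto v_F(\nu')$ extends to a linear isometry $u\mapsto u'$ on $V_{d'}$. Let $u=P_{V_d}w/\rho_d$. Let $J=\lceil C_1A^2\ell\rceil$ for a large constant $C_1$, choose $C$ so that $2Jd+1\le d'$, and put $\psi(x)=(x-\sqrt J)^{2J}$. Expanding $u$ in the $v_F$ and using (\ref{eq:v}), we see that
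\[
v:=\frac{\E_\nu[\xi\,\psi(u\cdot\xi)]}{\E_\nu\psi(u\cdot\xi)}\in V_{d'},\qquad v'=\frac{\E_{\nu'}[\xi\,\psi(u'\cdot\xi)]}{\E_{\nu'}\psi(u'\cdot\xi)}.
\]
Write $v=-tu+y$ with $y\perp u$. We estimate $t$ and $|y|=|y'|$ under the interior law.

At $x=\sqrt J\zeta$, the weight $\psi(x)e^{-x^2/2}$ is proportional to $e^{Jh(\zeta)}$, where $h(\zeta)=2\log|1-\zeta|-\zeta^2/2$. The critical points of $h$ are $-1$ and $2$. We have $h\le.69$ on $[-1/2,\infty)$ and $h\ge.87$ on $[-1.1,-.9]$. Thus the positive part of $(\zeta+1/2)e^{Jh(\zeta)}$ has integral at most $Ce^{.69J}$, and its negative part has integral at least $ce^{.87J}$. The law of $u'\cdot\xi$ under $\nu'$ has contrast $L$, so the negative part dominates when $C_1$ is large. Therefore $t\ge\sqrt J/2$.

Given $u'\cdot\xi$, the orthogonal component of $\xi\sim\nu'$ has Gaussian density at most $L$. By (\ref{eq:jensen}), its conditional mean has length at most $C_2\sqrt\ell$ for an absolute constant $C_2$. The vector $y'$ is an average of these means, so $|y|\le C_2\sqrt\ell$.

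Under the boundary law, $w\cdot\xi\ge0$ and $\psi\ge0$, so $w\cdot v\ge0$. Consequently,
\[
\tfrac12\sqrt J\,\rho_d\le t\,(w\cdot u)\le w\cdot y\le C_2\sqrt\ell\,\rho_{d'}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}: the upper bound}

\begin{proof}[Proof of the upper bound]
By Lemma~\ref{lem:compact}, the two sets in Step 3 are compact, so they are a positive distance apart. By the same lemma, the moment vector of $y=\sqrt n\,z$ is within $o(1)$ of the correct set, uniformly over the law of $z$. The estimates $\hat\tau_H$ are unbiased, so it remains to bound their variances.

Two terms of $\hat\tau_H$ are independent unless their index sets meet. A fraction $O(k^{-j})$ of pairs share $j\ge1$ indices. If $H$ has $e$ edges, the product of such a pair corresponds to a connected multigraph with $2e$ edges and $2e+2-j$ vertices. By Lemma~\ref{lem:graph},
\[
\mathrm{var}(\hat\tau_H)\le C\sum_{j=1}^{T+1}\frac{n^{j-1}}{k^j}.
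\]
If $k\ge An^{T/(T+1)}$ with $A\ge1$, each summand is at most $1/A$. We take $A$ large and apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $G$ be a connected loopless multigraph with $b$ edges outside a spanning tree. Then $|\E\prod_{ij\in G}y_i\cdot y_j|\le C_{G,L}\,n^b$.
\end{lemma}
\begin{proof}
The density of $y$ with respect to the uniform law on the ball of radius $\sqrt n$ is at most $2L$. Hence $\|u\cdot y\|_p\le C_{p,L}|u|$ for all $p$. Expand each of the $b$ extra edges in an orthonormal basis. This gives $n^b$ terms, each of which is a tree with a bounded number of unit linear forms attached to its vertices. By H\"older's inequality, $|\E[y\prod_l(u_l\cdot y)]|\le C\prod_l|u_l|$. Integrating out a leaf therefore attaches a linear form of bounded norm to its parent. Repeating this shows that each term is bounded.
\end{proof}

\begin{lemma}\label{lem:compact}
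Fix $T$ and $r$. Consider a sequence of interior laws, or of boundary laws, whose contrasts tend to $L$. Suppose they are Gaussian laws (on $\R^r$ if $r<\infty$), or rescaled ball laws that vary in $r$ directions with $n\to\infty$. Along a subsequence, their moments on trees with at most $T$ edges converge to those of a Gaussian law of the same type with contrast $L$ (on $\R^r$ if $r<\infty$).
\end{lemma}
\begin{proof}
Project each law onto a subspace of fixed dimension $r_0$ that contains every $v_F$ with $|F|\le T$, and also $w$ in the boundary case. For finite $r$ we use the given $r$-dimensional space, which contains the $v_F$ by symmetry. By (\ref{eq:v}), the projection preserves the relevant tree moments. Identify the subspace with $\R^{r_0}$ so that $w=e_1$.

The projected law has a density with respect to the projected reference measure, with the same contrast bound and the same half-space constraint. These densities are uniformly bounded, so a subsequence converges weak-$*$ in $L^\infty$, and the constraints pass to the limit. The projected reference measure is either $\gamma_{r_0}$ or has Lebesgue density proportional to $(1-|x|^2/n)_+^{(n-r_0)/2}$. The latter converges pointwise to the Gaussian density and is at most $Ce^{-|x|^2/4}$ for large $n$. Hence all polynomial moments converge, and so do the tree moments.
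\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}: the lower bound}

Let $f$ be a bounded probability density with respect to $\gamma_r$, with $r$ finite. Draw a uniformly random $n\times r$ matrix $U$ with orthonormal columns. Given $U$, draw $z_1,\dots,z_k$ independently from $f(U^\top z)\gamma_n(dz)$. Let $\p_f$ be the law of $(z_1,\dots,z_k)$.

\begin{proof}[Proof of the lower bound]
By the definition of $T$, there are Gaussian interior and boundary densities $f,\tilde f$ of contrast $L$ that agree on all trees with fewer than $T$ edges. They live on $\R^r$, or in some fixed dimension if $r=\infty$. By Lemma~\ref{lem:tv}, the total variation distance between $\p_f$ and $\p_{\tilde f}$ is less than $1/2$ for $k\le cn^{T/(T+1)}$ and large $n$.

Replace the length of each $z_i$ by an independent radius with density $nt^{n-1}$ on $[0,1]$. Given $U$, the new points have density $\E f(\chi U^\top z/|z|)$ with respect to the uniform law on the ball, where $\chi^2$ is chi-squared with $n$ degrees of freedom. This is an interior law of contrast $L$ that varies in $r$ directions. For $\tilde f$ we likewise get a boundary law, with normal $Uw$. The replacement cannot increase total variation, so no test has both error probabilities at most $1/4$.
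\end{proof}

To prove Lemma~\ref{lem:tv}, we construct one rule that predicts the next sample accurately in both models. Constants below may depend on $f,\tilde f,r,T$. We assume that $1\le k\le n^{T/(T+1)}$ and put $\epsilon=\sqrt{k/n}$, so that $n^{-1/2}\le\epsilon\le n^{-1/(2T+2)}$.

Write $X=O_*(\epsilon^d)$ if $\|X\|_p\le C_p\epsilon^d$ for every $p<\infty$. Call $X$ \emph{negligible} if $X=O_*(1)$ and $\|X\|_2\le C_\alpha n^{\alpha-1/2}$ for every $\alpha>0$. If $X$ is negligible and $W=O_*(1)$, then $XW$ is negligible, as one sees by splitting at $|W|=n^\alpha$. Both properties survive a change of measure with bounded density. All bounds are uniform in the number $j\le k$ of observed points.

Let $\av\cdot$ denote the posterior expectation given $z_1,\dots,z_j$, and put
\[
\xi_i=U^\top z_i,\qquad M=\av U,\qquad\Theta=\av{(U-M)(U-M)^\top}.
\]
Let $Z$ and $\Xi=ZU$ have rows $z_i$ and $\xi_i$, and let $Z^+=Z^\top(ZZ^\top)^{-1}$. The posterior is invariant under orthogonal maps that fix every $z_i$. Since $\mathrm{tr}\,\Theta\le r$, this gives
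\begin{equation}\label{eq:span}
M=Z^+\av\Xi,\qquad\Theta=Z^+(Z\Theta Z^\top)Z^{+\top}+\vartheta P_{\ker Z},\qquad0\le\vartheta\le\frac r{n-j}.
\end{equation}
The least singular value of a standard Gaussian $j\times n$ matrix is below $\sqrt n-\sqrt j-t$ with probability at most $e^{-t^2/2}$ \citep{davidson}. The density of $\p_f$ is at most $\|f\|_\infty^k=e^{o(n)}$. Hence the event $\Omega=\{\|Z^+\|\le2/\sqrt n\}$ fails with probability at most $e^{-cn}$. Since $\av{\xi_i}=O_*(1)$ by Jensen's inequality, (\ref{eq:span}) gives $M=O_*(\epsilon)$.

We use the Wick product
\begin{equation}\label{eq:wick}
\wick{\prod_lu_l\cdot x}=\sum_{\text{partial pairings}}\ \prod_{\text{pairs }\{l,l'\}}(-u_l\cdot u_{l'})\prod_{l\text{ unpaired}}u_l\cdot x
\end{equation}
and Mehler's formula \citep[Chapters 3 and 4]{janson}. For $\phi\in L^2(\gamma_r)$ and $\|M\|\le1$, the latter says that
\begin{equation}\label{eq:mehler}
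\Gamma_M\phi(z):=\E_{g\sim\gamma_r}\phi\big(M^\top z+(I-M^\top M)^{1/2}g\big)=\sum_{b\ge0}\frac1{b!}(M^{\otimes b}c_b)\cdot\wick{z^{\otimes b}},
\end{equation}
where $c_b=\E_{\gamma_r}[\phi(x)\wick{x^{\otimes b}}]$ and $\sum_b|c_b|^2/b!=\|\phi\|_2^2$. Let $\Gamma_M^d\phi$ be the sum over $b\le d$. If $\phi$ has all moments, then for $p\ge2$,
\begin{equation}\label{eq:tail}
\|\Gamma_M\phi-\Gamma_M^d\phi\|_{L^p(\gamma_n)}\le C_p\|M\|^{d+1}.
\end{equation}
For $\|M\|\le1/(2\sqrt p)$, this follows by applying hypercontractivity to each term. For larger $\|M\|$, it holds because both functions are bounded in $L^p$.

\begin{lemma}\label{lem:meanfield}
Fix $\phi_1,\phi_2\in L^2(\gamma_r)$. If $\|M\|\le1/10$, then
\[
\big\|\av{\phi_1(U^\top z)\phi_2(U^\top z')}-\Gamma_M\phi_1(z)\,\Gamma_M\phi_2(z')\big\|_{L^2(\gamma_n\otimes\gamma_n)}\le C|\Theta|.
\]
\end{lemma}
\begin{proof}
By (\ref{eq:mehler}), $\int\Gamma_M\phi\,\Gamma_{M'}\phi\,d\gamma_n=\kappa_\phi(M^\top M')$, where $\kappa_\phi(R)=\sum_bc_b\cdot R^{\otimes b}c_b/b!$. The function $\kappa=\kappa_{\phi_1}\kappa_{\phi_2}$ is bounded for $\|R\|\le1$, and its first four derivatives are bounded for $\|R\|\le1/2$.

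Let $U,U'$ be independent posterior draws. Put $Q=M^\top M$, $a=(U-M)^\top M$, $a'=M^\top(U'-M)$, and $e=(U-M)^\top(U'-M)$. Then $\|Q\|+\|a\|+\|a'\|\le1/4$, and the squared norm in the lemma equals
\[
\av{\kappa(Q+a+a'+e)-\kappa(Q+a)-\kappa(Q+a')+\kappa(Q)}.
\]
The first term is $\kappa(Q+a+a')+\kappa'(Q+a+a')[e]+O(|e|^2)$. For $\|e\|\le1/4$ this is Taylor's theorem, and otherwise it follows from boundedness. Next,
\[
\kappa'(Q+a+a')=\kappa'(Q+a)+\kappa'(Q+a')-\kappa'(Q)+O(|a||a'|).
\]
Since $e$ has mean zero given either $U$ or $U'$, the linear term in $e$ has mean $O(\av{|a||a'||e|})$.

The remaining four terms equal $\int_0^1\!\int_0^1\kappa''(Q+ta+t'a')[a,a']\,dt\,dt'$. We split $\kappa''$ in the same way. Since $a$ and $a'$ are independent and centered, the mean is $O(\av{|a|^2}^2)$. Finally, $\av{|e|^2}=|\Theta|^2$ and $\av{|a|^2}=\mathrm{tr}(\Theta MM^\top)\le\sqrt r|\Theta|$. By the Cauchy--Schwarz inequality, all three errors are $O(|\Theta|^2)$.
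\end{proof}

\begin{lemma}\label{lem:cov}
For large $n$ and all $j\le k$, we have $\E|\Theta|^2\le C/n$.
\end{lemma}
\begin{proof}
Let $\Delta_j$ be this expectation with $j$ observed points. The $(i,l)$ entry of $Z\Theta Z^\top$ is the sum over $a\le r$ of the posterior covariances of $\xi_{ia}$ and $\xi_{la}$. All entries are $O_*(1)$. Using (\ref{eq:span}) on $\Omega$ and $|\Theta|\le r$ off $\Omega$, we get
\begin{equation}\label{eq:recursion}
\Delta_j\le C/n+C\epsilon^4\max_a\E G_a^2,\qquad G_a:=\av{\xi_{1a}\xi_{2a}}-\av{\xi_{1a}}\av{\xi_{2a}}.
\end{equation}
The second term is absent for $j\le1$.

Let $\av\cdot^\circ$ be the posterior without $z_1,z_2$, and let $M^\circ$ be its mean. Put $\phi_0=f$ and $\phi_1=x_af$. For $i,l\in\{0,1\}$, define
\[
N_{il}=\av{\phi_i(U^\top z_1)\phi_l(U^\top z_2)}^\circ,\qquad\hat N_{il}=\Gamma_{M^\circ}\phi_i(z_1)\,\Gamma_{M^\circ}\phi_l(z_2).
\]
Bayes' rule gives $N_{00}^2G_a=\det N$, whereas $\det\hat N=0$. The conditional density of $(z_1,z_2)$ given the other points is $N_{00}\le\|f\|_\infty^2$. Hence $N$ and $\hat N$ are $O_*(1)$, and $\hat N_{00}=1+O_*(\epsilon)$ by (\ref{eq:tail}). Lemma~\ref{lem:meanfield} and $M^\circ=O_*(\epsilon)$ give $\E|N-\hat N|^2\le C\Delta_{j-2}+C/n$.

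If $|\hat N_{00}-1|\le1/4$, then either $N_{00}\ge1/2$ or $|N-\hat N|\ge1/4$. In both cases $|G_a|\le W|N-\hat N|$, where $W=C(|N|+|\hat N|+|G_a|)=O_*(1)$. The event that $W>1/\epsilon$ or $|\hat N_{00}-1|>1/4$ has probability $O(n^{-2})$. Therefore $\E G_a^2\le\epsilon^{-2}\E|N-\hat N|^2+C/n$. Substituting in (\ref{eq:recursion}) gives $\Delta_j\le C/n+C\epsilon^2\Delta_{j-2}$, and the lemma follows by induction because $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:tv}
If $f$ and $\tilde f$ are bounded and agree on all trees with fewer than $T$ edges, then
\[
\mathrm{TV}(\p_f,\p_{\tilde f})\le C\sqrt{k^{T+1}/n^T}+o(1).
\]
\end{lemma}
\begin{proof}
Call a function of the samples \emph{common} if it is the same function in both models. The vectors $v_F$ may differ between the models. Write $X\approx_dY$ if $|X-Y|$ is at most the sum of an $O_*(\epsilon^{d+1})$ variable and a negligible one. We prove by induction on $d=0,\dots,T-1$ that there are common $\R^n$-valued functions $a_F$ such that, in both models and for all $j\le k$,
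\begin{equation}\label{eq:induction}
M\approx_d\hat M:=\sum_{|F|\le d}a_Fv_F^\top,\qquad a_F=O_*(\epsilon^{|F|}).
\end{equation}
For $d=0$, this says that $M=O_*(\epsilon)$.

Assume (\ref{eq:induction}) for some $d\le T-1$. Let $z\sim\gamma_n$ be independent of the samples, and put $N_0=\av{f(U^\top z)}$ and $N_1=\av{U^\top z\,f(U^\top z)}$. We claim that there are common scalars $X=O_*(\epsilon)$ and $b_F=O_*(\epsilon^{|F|-1})$ such that
\begin{equation}\label{eq:predict}
N_0\approx_d1+X,\qquad N_1\approx_d\hat N_1:=\sum_{|F|\le d+1}b_Fv_F.
\end{equation}
Let $\phi$ be $f$ or a coordinate of $xf$. Lemmas~\ref{lem:meanfield} and~\ref{lem:cov}, with $\phi_2=1$, show that $\av{\phi(U^\top z)}-\Gamma_M\phi(z)$ is negligible. By (\ref{eq:tail}), $\Gamma_M\phi\approx_d\Gamma_M^d\phi$. The latter is a fixed polynomial in $M^\top z$ and $M^\top M$. Since $z$ is an independent Gaussian, replacing $M$ by $\hat M$ changes it by at most $O_*(1)|M-\hat M|$. After this replacement, it is a sum of terms
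\[
\frac1{b!}\,\E_{\gamma_r}\Big[\phi(x)\wick{\prod_{l=1}^bv_{F_l}\cdot x}\Big]\wick{\prod_{l=1}^ba_{F_l}\cdot z}.
\]
The last factor is common and is $O_*(\epsilon^{\omega})$, where $\omega=\sum_l|F_l|$. We discard the terms with $\omega>d$ and expand the expectation in the others by (\ref{eq:wick}) and (\ref{eq:v}). For $\phi=f$, the result is a polynomial in moments of trees with at most $d$ edges, so it is common. For $\phi=xf$, it is a combination of vectors $v_F$ with $|F|\le\omega+1$, whose coefficients are such polynomials. This proves (\ref{eq:predict}).

To continue the induction, apply (\ref{eq:predict}) to the samples other than $z_i$, with $z=z_i$. The bounds remain valid because the conditional density of $z_i$ is $N_0\le\|f\|_\infty$. Bayes' rule gives $\av{\xi_i}N_0=N_1$, where $\av{\xi_i}$ is conditioned on all $j$ samples. With $Y=\sum_{l=0}^d(-X)^l$, we obtain
\[
\av{\xi_i}-Y\hat N_1=\av{\xi_i}(-X)^{d+1}+\av{\xi_i}Y(1+X-N_0)+Y(N_1-\hat N_1)\approx_d0.
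\]
For $|F|\le d+1$, define the new $a_F$ by applying $\one_\Omega Z^+$ to the vector whose $i$th entry is $Yb_F$. These functions are common. On $\Omega$, the length of $Z^+y$ is at most $2\epsilon$ times the root mean square of the entries of $y$. Thus (\ref{eq:span}) and Minkowski's inequality give (\ref{eq:induction}) for $d+1$.

Finally, use (\ref{eq:predict}) with $d=T-1$. As a function of $z$, $N_0$ is the conditional density of $z_{j+1}$ given the first $j$ samples. Clip $1+X$ to $[1/2,3/2]$, which changes it by at most $(2|X|)^T=O_*(\epsilon^T)$. Then normalize it to a probability density $p_j\ge1/3$ with respect to $\gamma_n$. Since $\int N_0\,d\gamma_n=1$, normalizing increases the $L^2$ distance to $N_0$ by at most a constant factor. The densities $p_j$ are common and define a law $\mathbb Q$ on $k$ samples. By the chain rule and $\mathrm{KL}\le\chi^2$,
\[
\mathrm{KL}(\p_f\,\|\,\mathbb Q)\le3\sum_{j<k}\E\|N_0-p_j\|_{L^2(\gamma_n)}^2\le Ck\epsilon^{2T}+C_\alpha kn^{2\alpha-1}.
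\]
The last term is $o(1)$ for $\alpha<1/(2T+2)$. The same bound holds for $\p_{\tilde f}$. Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:first} and~\ref{thm:noise}}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Suppose that a Gaussian interior law and a Gaussian boundary law of contrast $L$ have means of the same length $t$. Then $t\ge t'>0$, where $t'$ is the mean of $w\cdot\xi$ under the boundary law. Let $x$ be the coordinate along the mean of the interior law. The identity $\E(t-x)_+=\E(x-t)_+$ gives $L\ge\lambda_0(t)$. Equality holds exactly when the Gaussian density of $x$ is proportional to $1+(L-1)\one_{x>t}$. Similarly, taking $x=w\cdot\xi$ under the boundary law gives $L\ge\lambda_1(t')$, with equality exactly for a density proportional to $\one_{x\ge0}+(L-1)\one_{0\le x<t'}$. Hence
\[
L\ge\max(\lambda_0(t),\lambda_1(t))\ge L_1.
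\]
Conversely, these two step densities with $L=L_1$ and $t=t'=t_*$ both have mean $t_*$. This proves the first statement.

At $L=L_1$, equal lengths force $t=t'=t_*$. The boundary mean is then parallel to $w$, and the two marginals are the step densities. The moment of the path with two edges is $t_*^2\E x^2$. With $\varphi$ the normal density,
\[
\E[(g^2-1)\one_{g>t_*}]=t_*\varphi(t_*)=-\E[(g^2-1)\one_{0\le g<t_*}].
\]
So $\E x^2>1$ for the interior law and $\E x^2<1$ for the boundary law, and $T(L_1)=2$. If pairs agreeing on trees with at most two edges existed for contrasts decreasing to $L_1$, then Lemma~\ref{lem:compact} would give such a pair at $L_1$. This proves that $L_2$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The lower bound holds because a test can embed the samples and add the noise itself.

For the upper bound, the rescaled noise has variance $n\sigma^2\le B$ in each coordinate, so linear forms still have bounded moments. In the proof of Lemma~\ref{lem:graph}, use a basis adapted to the $n$-dimensional subspace. An edge that is assigned an orthogonal basis vector carries an extra factor $n\sigma^2$. Each expanded edge therefore costs $n+(D-n)n\sigma^2\le(1+B)n$, and the variance bound is unchanged up to a constant.

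It remains to remove the bias. Integrating out the noise at a vertex $i$ by Wick's formula replaces some pairs of edges $ij,il$ by single edges $jl$, with a factor $n\sigma^2$ for each pair. The graph remains a forest, and it has fewer edges whenever a replacement occurs. Hence each noisy tree moment equals the clean one plus a fixed polynomial in $n\sigma^2$ and clean moments of smaller trees. This triangular map has a polynomial inverse, which is Lipschitz on bounded sets uniformly for $n\sigma^2\le B$. We apply the inverse to $(\hat\tau_H)_H$ before Step 3.
\end{proof}

\end{document}
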